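# MINIMAX SELF-TRAINING UNDER LABEL SHIFT THROUGH A SIGNED INTERMEDIATE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Importance weighting corrects label shift, but its variance is large when classes that are common in the target are rare in the source. The ALS method lowers this variance by adding pseudo-labeled target points to the training set. Its generalization bound, however, contains the full error of the pseudo-labeler. We remove this error floor and determine how much pseudo labels can help. For every confusion table, target prior and vector of sample sizes, we give an explicit formula for the minimax excess risk of learning within a class of given complexity, up to absolute constants. In each cell of the pseudo-labeler, the formula adds up the costs of the $K$ labeled samples and the unlabeled sample, and deletes the largest. The lower bound holds even when the table and the prior are known. Our algorithm knows neither, and attains the formula up to a term that does not depend on the hypothesis class.

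## 1 INTRODUCTION

Standard generalization theory requires training and test data to share one distribution. A diagnostic model moved between hospitals violates this requirement in a specific way: diseases change in frequency while their symptoms stay the same. This situation, in which $p(Y)\ne q(Y)$ and $p(X|Y)=q(X|Y)$, is called label shift.

The usual remedy is to estimate the weights $q(Y)/p(Y)$ and retrain on the weighted source sample, as in BBSE (Lipton et al., 2018) and RLLS (Azizzadenesheli et al., 2019). The target sample then serves only to estimate the weights. The paper [ALS] also trains on it, by pooling the source with confidently pseudo-labeled target points. Its main result, Proposition 7, has a smaller variance term than the RLLS bound. It also has a selection bias term and a term of at least twice the pseudo-labeler's error. The bound therefore does not tend to zero, and it leaves open how much of the variance reduction is achievable.

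In this paper we answer that question. We subtract the pseudo-label bias using the source sample, which gives a signed training distribution. We then choose pseudo labels to minimize the variance of the corrected risk. The best label for a point can differ from its most probable class. We call the method signed ALS (SALS), and we show that no learner improves on its complexity term by more than a constant factor.

**Contribution.** (1) A generalization bound with no bias term (Theorem 1). (2) A direct improvement of the ALS bound: we obtain the variance of a fully labeled target sample, and replace the pseudo-label error $\eta$ by the smaller of $\eta$ and a term of order $\sqrt{\eta/n}$ (Corollary 1). (3) A matching lower bound for every confusion table, prior and vector of sample sizes, with no logarithmic gap and no dependence of the constants on the number of classes (Theorem 2). (4) Examples showing that the two remaining terms of our bound cannot be removed (Proposition 4).

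## 2 PROBLEM SETTING

**Reweighted Framework.** There are $K\ge2$ classes. Let $P_k$ be the law of $X$ given $Y=k$, and let the target prior $q$ lie in the simplex $\Delta$. We condition on the source labels, so the source consists of $n_k$ independent draws from each $P_k$. Put $n=\sum_{k=1}^Kn_k$, $p_k=n_k/n$ and $w_k=q_k/p_k$, and write
$$d(q\|p)=\sum_{k=1}^K\frac{q_k^2}{p_k},\qquad d_\infty=\max_kw_k .$$

We treat the $m$ unlabeled target points as an additional independent sample with index $0$:
$$P_0=\sum_{k=1}^Kq_kP_k,\qquad n_0=m,\qquad q_0=1 .$$
For every $u\in\Delta$ we likewise set $u_0=1$. We assume that every $n_k$ is positive and even, and split each sample in half. The empirical measures of the first and second halves are $\tilde P_k$ and $\hat P_k$.

A hypothesis $h\in\mathcal H$ has loss $\ell_h(x,y)\in[0,1]$ and target risk $\mathcal L(h)=\sum_{k=1}^Kq_kP_k[\ell_h(X,k)]$. Its excess risk is $\mathcal E(h)=\mathcal L(h)-\inf_{\mathcal H}\mathcal L$. We take $\mathcal X$ Polish and $\mathcal H$ countable. We assume that empirical minimizers exist; otherwise the optimization error is added to the bounds. Throughout, $\delta\in(0,1/2]$, $s=\log(5/\delta)$, and $c,C$ denote positive absolute constants.

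We say that $\mathcal H$ has complexity $D\ge1$ if, for all finite sequences of labeled points $z_i$ and reals $a_i$,
$$\mathbb E_\xi\sup_{h\in\mathcal H}\sum_i\xi_ia_i\ell_h(z_i)\le\sqrt D\,\|a\|_2,\tag{1}$$
where the $\xi_i$ are Rademacher signs. By Massart's lemma, a finite class satisfies (1) when $D\ge\frac12\log|\mathcal H|$. By Dudley's entropy bound, a loss class of pseudo-dimension $v$ satisfies it with $D=O(v)$.

**Intermediate Distribution.** Adding $N$ correctly labeled target points to the source gives the label distribution $t_N=(np+Nq)/(n+N)$. ALS approximates such a sample by $\hat m\le m$ points labeled by a classifier $g$. With $t$ the resulting distribution and $w_t$ its importance weights, Proposition 7 of [ALS] states that
$$\mathcal E(\hat h)\le\varepsilon_{\mathcal G}+\varepsilon_w+\frac{2\hat m}{n+\hat m}\,(d_{X|Y}+d_Y)+2\|w_t\|_\infty\,\mathrm{err}(g).\tag{2}$$
Here $\varepsilon_{\mathcal G}$ is the complexity term. For a correctly labeled sample, (1) bounds its leading part by $C\sqrt{(D+s)\,d(q\|t)/(n+\hat m)}$. The term $\varepsilon_w$ comes from weight estimation. The terms $d_{X|Y}$ and $d_Y$ measure how far the selected points are from the target in their conditionals and label marginal, and $\mathrm{err}(g)$ is the importance weighted error of $g$. Note that $\|w_t\|_\infty\ge1$. We quote (2) only for comparison.

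In our analysis $N\in(0,\infty]$ is a free parameter.

**Definition 1** *(Sample cost). For $u\in\Delta$ and $k=0,\dots,K$, let*
$$c_k(N;u)=\frac{Nu_k^2}{n_k+Nu_k},\qquad c_k(\infty;u)=u_k,\qquad c_k(N)=c_k(N;q).$$

These costs split the divergence of the intermediate distribution by class, since $\sum_{k\ge1}c_k(N)=N\,d(q\|t_N)/(n+N)$. Each cost is nondecreasing in $N$ and 1-Lipschitz in $u_k$, and
$$\tfrac12\min\{u_k,\,Nu_k^2/n_k\}\le c_k(N;u)\le\min\{u_k,\,Nu_k^2/n_k\}.\tag{3}$$

Our remainder terms are, for $a>0$,
$$\Psi_a(u)=\min_N\Big\{\frac aN+\sum_{k=0}^Kc_k(N;u)\Big\},\qquad
\Xi_a=\min_N\Big\{\frac aN+\sum_{k\ge0:\,Nq_k>n_k}q_k\Big\}.$$
From (3) and the choice $N=\min_kn_k/q_k$ we obtain
$$\Psi_a(q)\le2\sqrt{a\Big(\frac{d(q\|p)}n+\frac1m\Big)},\qquad
\Xi_a\le2\Psi_a(q),\qquad
\Xi_a\le a\max\Big\{\frac{d_\infty}n,\frac1m\Big\}.\tag{4}$$

## 3 PROPOSED APPROACH

SALS has three parts: a risk estimate that is unbiased for any pseudo labels, a choice of pseudo labels made on the first half of the data, and retraining on the second half. All proofs are in the appendix.

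### 3.1 CORRECTION OF PSEUDO-LABEL BIAS

A *rule* is a measurable map $\rho:\mathcal X\to\{0,1,\dots,K\}$. It gives a target point $x$ the pseudo label $\rho(x)$, where $0$ means that the point is not selected. With the convention $\ell_h(x,0)=0$, define
$$\hat{\mathcal L}(h;\rho,u)=\hat P_0\big[\ell_h(X,\rho(X))\big]+\sum_{k=1}^Ku_k\hat P_k\big[\ell_h(X,k)-\ell_h(X,\rho(X))\big].\tag{5}$$
For $u=q$ the pseudo-label terms cancel in expectation, whatever the rule. No alignment of conditional distributions is needed. This type of correction is known from doubly robust and positive-unlabeled learning (Section 5). Our concern is the choice of $\rho$, which is governed by the cost
$$G_N(\rho)=\sum_{k=0}^Kc_k(N)\,P_k(\rho\ne k).$$

**Proposition 1** *Fix a rule $\rho$ and $N<\infty$. With probability at least $1-3e^{-s}$, for all $u\in\Delta$, every minimizer $\hat h$ of (5) satisfies*
$$\mathcal E(\hat h)\le C\Big(\frac{D+s}N+G_N(\rho)+\Xi_s\Big)+2\|u-q\|_1 .$$
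*For $u=q$ we also have $\mathbb E\,\mathcal E(\hat h)\le16\,(D/N+G_N(\rho))$.*

### 3.2 VARIANCE-GUIDED PSEUDO LABELS

Let $\mathcal R$ be a finite set of rules, fixed independently of the data. It may be built from a pretrained model or from held-out points. Define
$$\Phi_D(\mathcal R)=\min_{\rho\in\mathcal R,\ N}\Big\{\frac DN+G_N(\rho)\Big\}.$$
Let $r$ be such that, for each $\rho^\circ\in\mathcal R$, there are at most $e^r$ distinct sets $\{x:\rho(x)\ne\rho^\circ(x)\}$ with $\rho\in\mathcal R$. The value $r=\log|\mathcal R|$ always works.

The main example is a black box $g:\mathcal X\to[J]$, whose level sets we call cells. A cell can record a predicted class together with a confidence bin. Write $M_{jk}=P_k(g=j)$ for $k=0,\dots,K$. The *confusion table* $M$ consists of the columns $M_1,\dots,M_K$, so $M_0=Mq$.

Let $\mathcal R_g$ be the set of all rules that are constant on cells. We may take $r=J$, because each disagreement set is a union of cells. Minimizing cell by cell shows that $\Phi_D(\mathcal R_g)$ equals
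$$\boxed{\ \Phi_D(q,M)=\min_N\Big\{\frac DN+\Gamma(N)\Big\},\quad
\Gamma(N)=\sum_{j=1}^J\Big(\sum_{k=0}^Kc_k(N)M_{jk}-\max_{0\le k\le K}c_k(N)M_{jk}\Big).\ }\tag{6}$$

To choose a rule we need an estimate of $q$. Any estimate computed from the first half will do. We give one that uses the penalized matching idea of RLLS, with a penalty adapted to the costs. Put $\tilde M_{jk}=\tilde P_k(g=j)$ and
$$\hat q\in\arg\min_{u\in\Delta}\ \|\tilde Mu-\tilde M_0\|_1+9\Psi_{J+K+s}(u).\tag{7}$$
Let $\kappa=\min\{\|Mz\|_1:\|z\|_1=1,\ \sum_kz_k=0\}\le1$ be the conditioning of $M$.

**Proposition 2** *If $\kappa>0$, then $\|\hat q-q\|_1\le18\,\Psi_{J+K+s}(q)/\kappa$ with probability at least $1-e^{-s}$.*

Given $\hat q$, we select
$$(\hat\rho,\hat N)\in\arg\min_{\rho\in\mathcal R,\ N}\ \frac{D+s}N+\sum_{k=0}^Kc_k(N;\hat q)\,\tilde P_k(\rho\ne k).\tag{8}$$
For $\mathcal R_g$ this is a search over the scalar $N$, in which cell $j$ receives the label $\arg\max_kc_k(N;\hat q)\tilde M_{jk}$.

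**Proposition 3** *Let $\hat q\in\Delta$ be computed from the first half, and let $\varepsilon_q$ be a number with $\Pr(\|\hat q-q\|_1\le\varepsilon_q)\ge1-\delta$. Put*
$$\varepsilon=2\Phi_{D+s}(\mathcal R)+4\Xi_{r+s}+\varepsilon_q,\qquad N_1=(D+s)/\varepsilon .$$
*Then $G_{N_1}(\hat\rho)\le4\varepsilon$ with probability at least $1-\delta-2e^{-s}$.*

### 3.3 RETRAINING AND GENERALIZATION

SALS returns a minimizer $\hat h\in\mathcal H$ of $\hat{\mathcal L}(h;\hat\rho,\hat q)$.

**Theorem 1** *Under (1), with $\hat q$ and $\varepsilon_q$ as in Proposition 3, with probability at least $1-2\delta$,*
$$\mathcal E(\hat h)\le C\big(\Phi_{D+s}(\mathcal R)+\Xi_{r+s}+\varepsilon_q\big).\tag{9}$$
*In particular, for $\mathcal R=\mathcal R_g$, $\kappa>0$ and the estimate (7),*
$$\mathcal E(\hat h)\le C\,\Phi_{D+s}(q,M)+\frac C\kappa\,\Psi_{J+K+s}(q).\tag{10}$$

The last term of (10) does not involve $\mathcal H$. The next statement expresses (9) in the quantities used by ALS.

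**Corollary 1** *Let $\mathcal T$ be a finite set of classifiers $\mathcal X\to[K]$, and let $\eta$ be the smallest target error among them. Let $\mathcal R$ consist of the rules $x\mapsto g(x)\mathbf 1\{g(x)\in A\}$ with $g\in\mathcal T$ and $A\subseteq[K]$. With probability at least $1-2\delta$,*
$$\mathcal E(\hat h)\le C\left(\sqrt{\frac{(D+s)\,d(q\|t_m)}{n+m}}+\min\Big\{\eta,\sqrt{\frac{(D+s)\,d_\infty\,\eta}{n}}\Big\}+\Xi_{K+\log|\mathcal T|+s}+\varepsilon_q\right).\tag{11}$$

**Comparison with ALS.** Take $\mathcal T=\{g\}$. The quantity $d(q\|t_N)/(n+N)=\sum_{k\ge1}q_k^2/(n_k+Nq_k)$ decreases in $N$. The first term of (11) is therefore the complexity term of (2) at its most favorable value $\hat m=m$. The selection bias $d_{X|Y}$ is gone. The pseudo-label error is replaced by a term that is never larger and that vanishes as $n$ grows. The last two terms are the cost of estimating the prior and the rule, and take the place of $\varepsilon_w$ and $d_Y$. By (4) and Proposition 2, they vanish as $n,m\to\infty$ with $p,q,M$ fixed and $\kappa>0$.

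**Comparison with RLLS.** The rule $\rho\equiv0$ is plain importance weighting. It gives $\Phi_D(q,M)\le2\sqrt{D\,d(q\|p)/n}$, which is the RLLS complexity term under (1). Weights $\hat w$ from RLLS can also be used in Theorem 1, since the $\ell_1$ projection of $(p_k\hat w_k)_k$ onto $\Delta$ has error at most $2\|\hat w-w\|_2$. Section 4 shows that (6) can be smaller than the RLLS term by an unbounded factor.

## 4 OPTIMALITY

### 4.1 LOWER BOUNDS

As in BBSE, RLLS and ALS, a learner returns a member of $\mathcal H$. It may be randomized and may use the data in any way.

**Theorem 2** *Fix any $K\ge2$, $J\ge1$, prior $q$, column-stochastic $J\times K$ table $M$, sample sizes $n_0,\dots,n_K$ and integer $D\ge1$. There exist a finite $\mathcal X$, a map $g:\mathcal X\to[J]$, a class of at most $2^D$ classifiers with the zero-one loss, and a family of problems that all have prior $q$ and table $M$, with the following property. For every learner, some problem in the family satisfies*
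$$\mathbb E\,\mathcal E(\hat h)\ge\frac{\Phi_D(q,M)}{128}\qquad\text{and}\qquad\Pr\Big(\mathcal E(\hat h)\ge\frac{\Phi_D(q,M)}{256}\Big)\ge\frac17 .$$

This class satisfies (1). Together with Proposition 1, the theorem shows that for each given $(q,M)$ the minimax expected excess risk, for the worst class of complexity $D$, lies between
$$\Phi_D(q,M)/128\qquad\text{and}\qquad16\,\Phi_D(q,M).$$
For $\delta=1/20$ we have $\Phi_{D+s}\le6\Phi_D$. So (10) attains the same rate without knowledge of $(q,M)$, up to its last term. The remainder terms cannot be dropped.

**Proposition 4** *(a) Fix $K\ge2$, $\kappa_0\in(0,1/8]$ and any sample sizes, and let $n_{\min}=\min_{k\ge0}n_k$. There are a class of at most $2^K$ classifiers and a family of problems with $J=K$ and $\kappa\ge\kappa_0$ such that every learner, on some problem, has*
$$\mathcal E(\hat h)\ge c\min\{1,\ \kappa_0^{-1}\sqrt{K/n_{\min}}\}$$
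*with probability at least $1/7$.*

*(b) Let $q_1=q_2=1/2$ be known, let $n_1=n_2$, and let $r\ge1$ be an integer. There are a class $\mathcal H=\mathcal R$ of $2^r$ classifiers and a family of problems with $\Phi_D(\mathcal R)\le2\sqrt{D/m}$ such that, for every $m$, every learner has $\mathcal E(\hat h)\ge c\min\{1,rd_\infty/n\}$ with probability at least $1/7$ on some problem.*

By (4), $\Psi_a(q)\le2\sqrt{2a/n_{\min}}$. Part (a) thus matches the last term of (10) in the worst case over priors and tables with $J=K$. Part (b), with $m$ large, matches the term $\Xi_{r+s}$ of (9).

### 4.2 ANALYSIS OF THE RATE

**Which pseudo label to use.** Let $V$ be the expression $\Gamma$ with $q_k^2/n_k$ in place of $c_k(N)$. Suppose that $V>0$ and that $N_*=\sqrt{D/V}$ satisfies $N_*q_k\le n_k$ for all $k\ge0$. Applying (3) to $N\le N_*$ and $N\ge N_*$ gives
$$\tfrac12\sqrt{DV}\le\Phi_D(q,M)\le2\sqrt{DV}.$$
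The upper bound is attained by giving cell $j$ the class that maximizes $w_k\,q(Y=k\mid g=j)$, and selecting the cell when this maximum exceeds $n/m$. Thus the target posterior, which already contains the importance weight, is multiplied by that weight a second time.

**Which rare classes can be compensated.** Let $R$ be any set of classes such that no cell has positive probability under two members of $R$. Label each cell by the member of $R$ that it contains, or by $0$ if there is none. This gives
$$\Phi_D(q,M)\le2\sqrt{D\Big(\frac1m+\sum_{k\in[K]\setminus R}\frac{q_k^2}{n_k}\Big)} .$$
The sample sizes of all classes in $R$ have left the complexity term, although they may dominate $d(q\|p)/n$. The black box may mix these classes heavily with the others. It only has to separate them from each other.

**Which errors remain costly.** Let $q_1=q_2=1/2$ and $n_1=n_2$, and let $g$ exchange these two classes with probability $\eta\le1/2$. Then $\Gamma(N)\ge2\eta c_1(N)=\eta N/(N+n/d_\infty)$. Hence, for every $m$,
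$$\Phi_D(q,M)\ge\tfrac12\min\{\eta,\sqrt{Dd_\infty\eta/n}\}.$$
By Theorem 2, the second term of (11) is unavoidable even with unlimited target data.

## 5 RELATED WORK

**Label shift** correction through a confusion matrix was analyzed by Lipton et al. (2018) and Azizzadenesheli et al. (2019). Dussap et al. (2023) sharpened the bounds for estimating the prior, and Proposition 2 is an $\ell_1$ variant of this line of work. Zhao et al. (2021) used a medial label distribution in active learning. The self-trained intermediate distribution, and the question studied here, come from [ALS]. Maity et al. (2022) found nonparametric minimax rates for two classes with proportions bounded away from zero; there the unlabeled sample affects only the parametric term. Liu and Guo (2026) obtain optimal rates for importance-weighted kernel regression under target shift. These results do not give the learning rate as a function of the confusion table.

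**Pseudo label learning** with a bias correction of the form (5) appears in doubly robust self-training (Zhu et al., 2023) and prediction-powered inference (Angelopoulos et al., 2023). The closest work under label shift is Lee, Ma and Zhao (2025). They prove asymptotic efficiency for a fixed parameter, and their influence function already contains the squared importance weights seen in Section 4.2. Our bounds are finite-sample and uniform over a hypothesis class, and they allow classes with far fewer than $D$ examples.

**Positive-unlabeled learning** uses (5) with a constant rule (du Plessis et al., 2015; Xu et al., 2017). For two classes and a known prior, Niu et al. (2016) compare the upper bounds obtained by omitting the positive, the negative or the unlabeled sample. The idea of omitting one sample comes from this literature. We make the choice separately in each cell, learn it from data, and prove that the resulting rate is optimal for every table.

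## 6 CONCLUSIONS

Formula (6) measures how far a pseudo-labeler can reduce the cost of label shift: in each cell the cost of one sample can be removed, and no learner can do better by more than a constant factor. SALS attains this rate and has no error floor. The lower bound concerns worst-case classes and learners that return a member of the class. The cost of estimating the prior is matched only in the worst case over tables. Our results are statistical: the signed objective can be nonconvex, and we have not evaluated it experimentally.

## REFERENCES

[ALS] *Alleviating Label Shift through Self-trained Intermediate Distribution: Theory and Algorithms.* Manuscript.

A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023.

K. Azizzadenesheli, A. Liu, F. Yang, A. Anandkumar. Regularized learning for domain adaptation under label shifts. *ICLR*, 2019.

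M. du Plessis, G. Niu, M. Sugiyama. Convex formulation for learning from positive and unlabeled data. *ICML*, 2015.

B. Dussap, G. Blanchard, B.-E. Chérief-Abdellatif. Label shift quantification with robustness guarantees via distribution feature matching. arXiv:2306.04376, 2023.

T. Klein, E. Rio. Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 2005.

S. Lee, Y. Ma, J. Zhao. Efficient inference under label shift in unsupervised domain adaptation. arXiv:2508.17780, 2025.

Z. Lipton, Y.-X. Wang, A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.

R.-R. Liu, Z.-C. Guo. Learning under target shift: optimal density ratio estimation and importance-weighted regression. arXiv:2609.15785, 2026.

S. Maity, Y. Sun, M. Banerjee. Minimax optimal approaches to the label shift problem in non-parametric settings. *JMLR*, 2022.

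G. Niu, M. du Plessis, T. Sakai, Y. Ma, M. Sugiyama. Theoretical comparisons of positive-unlabeled learning against positive-negative learning. *NeurIPS*, 2016.

Y. Xu, C. Xu, C. Xu, D. Tao. Multi-positive and unlabeled learning. *IJCAI*, 2017.

E. Zhao, A. Liu, A. Anandkumar, Y. Yue. Active learning under label shift. *AISTATS*, 2021.

B. Zhu, M. Ding, P. Jacobson, M. Wu, W. Zhan, M. Jordan, J. Jiao. Doubly-robust self-training. *NeurIPS*, 2023.

# A APPENDIX

## A.1 AUXILIARY RESULTS

We use Theorem 1.1 of Klein and Rio (2005). Let $Z=\sup_h\sum_i\phi_{i,h}(X_i)$ over a countable index set, where the $X_i$ are independent, $\mathbb E\phi_{i,h}(X_i)=0$ and $|\phi_{i,h}|\le b$. Suppose that each sum has variance at most $v$. Then
$$\Pr(Z\ge\mathbb EZ+x)\le\exp\Big(-\frac{x^2}{2v+4b\,\mathbb EZ+3bx}\Big).$$
Consequently, with probability at least $1-e^{-s}$,
$$Z\le2\,\mathbb EZ+\sqrt{2vs}+4bs.\tag{12}$$

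**Lemma 1** *Fix sets $A_k$, weights $0\le\alpha_k\le q_k$ for $k=0,\dots,K$, and $a>0$. Let $W=\sum_k\alpha_kP_k(A_k)$, and let $\hat W$ be its empirical version on either half of the data. Each of the inequalities*
$$\hat W\le2W+4\Xi_a,\qquad W\le2\hat W+4\Xi_a$$
*holds with probability at least $1-e^{-a}$.*

**Proof:** Let $N$ attain $\Xi_a$ and put $S=\{k:Nq_k>n_k\}$. The indices in $S$ contribute at most $\sum_{k\in S}q_k$ to $W$ and to $\hat W$. This settles the case $N=\infty$.

For finite $N$, the remaining part $\hat W'$ of $\hat W$ is a sum of independent variables in $[0,b]$, where $b=2/N$. Let $W'$ be its mean. By convexity,
$$\mathbb Ee^{\hat W'/b}\le e^{(e-1)W'/b},\qquad\mathbb Ee^{-\hat W'/b}\le e^{-(1-1/e)W'/b}.$$
Markov's inequality gives $\hat W'\le2W'+ab$ and $W'\le2\hat W'+2ab$, each with probability at least $1-e^{-a}$. Adding the contribution of $S$ proves the lemma. ∎

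**Lemma 2** *(Assouad). Let problems be indexed by $\tau\in\{\pm1\}^I$, and let $\mathcal H=\{h_\sigma:\sigma\in\{\pm1\}^I\}$. Suppose that $\mathcal E(h_\sigma)=\gamma\,|\{i:\sigma_i\ne\tau_i\}|/I$ in problem $\tau$. Suppose also that flipping one coordinate of $\tau$ changes the law of the data by at most $1/2$ in total variation. Then every learner has, for some $\tau$, $\mathbb E\,\mathcal E(\hat h)\ge\gamma/4$ and $\Pr(\mathcal E(\hat h)\ge\gamma/8)\ge1/7$.*

**Proof:** For uniform $\tau$, each coordinate is guessed wrongly with probability at least $(1-\frac12)/2$. So for some $\tau$ the fraction $U$ of wrong coordinates has mean at least $1/4$. Finally, $\mathbb EU\le\frac18+\frac78\Pr(U\ge\frac18)$. ∎

By Pinsker's inequality, the total variation condition holds when the KL divergence is at most $1/2$. We bound the KL divergence of a single observation by its $\chi^2$ divergence.

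## A.2 PROOFS OF THE UPPER BOUNDS

### A.2.1 PROOF OF PROPOSITION 1

Put $f_{0,h}(x)=\ell_h(x,\rho(x))$, and $f_{k,h}(x)=\ell_h(x,k)-\ell_h(x,\rho(x))$ for $k\ge1$. Then $|f_{k,h}|\le\mathbf 1\{\rho\ne k\}$ for all $k\ge0$. Since $P_0=\sum_{k\ge1}q_kP_k$, we have $\sum_{k\ge0}q_kP_kf_{k,h}=\mathcal L(h)$. Therefore
$$\hat{\mathcal L}(h;\rho,q)-\mathcal L(h)=\sum_{k=0}^Kq_k(\hat P_k-P_k)f_{k,h}.\tag{13}$$

Write $G=G_N(\rho)$, $e_k=P_k(\rho\ne k)$ and $S=\{k:Nq_k>n_k\}$. By (3),
$$W:=\sum_{k\in S}q_ke_k\le2G,\qquad\sum_{k\notin S}\frac{q_k^2e_k}{n_k}\le\frac{2G}N.\tag{14}$$

[1] *Indices in $S$.* For every $h$, their contribution to (13) has absolute value at most $T=W+\sum_{k\in S}q_k\hat P_k(\rho\ne k)$. We have $\mathbb ET\le4G$. By Lemma 1, $T\le6G+4\Xi_s$ with probability at least $1-e^{-s}$.

[2] *Indices outside $S$.* Let $Z_\pm=\sup_h\pm\sum_{k\notin S}q_k(\hat P_k-P_k)f_{k,h}$. List the second-half points of these samples as $x_i$, with sample indices $k_i$, and put
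$$a_i=\frac{2q_{k_i}}{n_{k_i}}\mathbf 1\{\rho(x_i)\ne k_i\}.$$
Then $2q_{k_i}/n_{k_i}\le2/N$, and $\mathbb E\|a\|_2^2\le4G/N$ by (14).

Symmetrization gives $\mathbb EZ_\pm\le2\,\mathbb E\sup_h\sum_i\xi_ia_if_{k_i,h}(x_i)$. Up to sign, $f_{k_i,h}(x_i)$ equals $\ell_h(x_i,k_i)-\ell_h(x_i,\rho(x_i))$. Condition on the points and apply (1) to each of the two resulting sums, omitting the terms with label $0$, which vanish. This gives
$$\mathbb EZ_\pm\le4\sqrt D\,\mathbb E\|a\|_2\le8\sqrt{DG/N}\le4(D/N+G).$$
The centered summands are bounded by $4/N$, and the variance of each sum is at most $\mathbb E\|a\|_2^2\le4G/N$. By (12), $Z_+$ and $Z_-$ are both at most $C((D+s)/N+G)$ with probability at least $1-2e^{-s}$.

[3] Replacing $q$ by $u$ changes (5) by at most $\|u-q\|_1$, uniformly in $h$. Hence every minimizer satisfies
$$\mathcal E(\hat h)\le2T+Z_++Z_-+2\|u-q\|_1 .$$
Both claims follow. ∎

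### A.2.2 PROOF OF PROPOSITION 2

Let $a=J+K+s$. For a unit vector $z\in\mathbb R^{K+1}$ and $A\subseteq[J]$, put
$$T(z,A)=\sum_{k=0}^Kz_k\sqrt{n_k}\,(\tilde P_k-P_k)(g\in A).$$
This is a sum of independent centered variables whose squared ranges add up to $2$. Hoeffding's inequality gives $\Pr(T(z,A)>x)\le e^{-x^2}$.

Take $x=\sqrt{3a}$. Apply a union bound over the $2^J$ sets $A$ and over a $\frac12$-net of the sphere with at most $5^{K+1}$ points. Since $T$ is linear in $z$, with probability at least $1-e^{-s}$ we obtain $T(z,A)\le2\sqrt{3a}$ for all unit $z$ and all $A$. A vector with zero sum has $\ell_1$ norm equal to twice its largest subset sum. So, on this event,
$$\Big\|\sum_{k=0}^K\beta_k(\tilde M_k-M_k)\Big\|_1\le7\sqrt{a\sum_{k=0}^K\beta_k^2/n_k}\qquad\text{for all }\beta\in\mathbb R^{K+1}.\tag{15}$$

Fix $u\in\Delta$ and $N<\infty$, and let $\Lambda=\sum_{k\ge0}c_k(N;u)$. Consider the sum in (15) with $\beta=(-1,u_1,\dots,u_K)$. By (3), the indices with $Nu_k>n_k$ contribute at most $4\Lambda$ in norm. By (15) and (3), the other indices contribute at most $7\sqrt{2a\Lambda/N}\le5(a/N+\Lambda)$. Taking the infimum over $N$,
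$$\|(\tilde Mu-\tilde M_0)-M(u-q)\|_1\le9\Psi_a(u)\qquad\text{for all }u\in\Delta .$$
Use this at $\hat q$, then the definition (7), and then this bound at $q$:
$$\kappa\|\hat q-q\|_1\le\|\tilde M\hat q-\tilde M_0\|_1+9\Psi_a(\hat q)\le\|\tilde Mq-\tilde M_0\|_1+9\Psi_a(q)\le18\Psi_a(q).\qquad∎$$

### A.2.3 PROOF OF PROPOSITION 3

Write $\Phi=\Phi_{D+s}(\mathcal R)$ and $\Xi=\Xi_{r+s}$, and let $(\rho^\circ,N^\circ)$ attain $\Phi$. Define
$$\tilde G_N(\rho)=\sum_{k=0}^Kc_k(N)\tilde P_k(\rho\ne k).$$
We work on the event $\|\hat q-q\|_1\le\varepsilon_q$. Because the costs are 1-Lipschitz, the sum in (8) is then within $\varepsilon_q$ of $\tilde G_N(\rho)$ for all $\rho$ and $N$.

[1] By Lemma 1, $\tilde G_{N^\circ}(\rho^\circ)\le2G_{N^\circ}(\rho^\circ)+4\Xi$, except with probability at most $e^{-s}$. The minimum in (8) is then at most $\varepsilon$. It follows that $\hat N\ge N_1$ and $\tilde G_{\hat N}(\hat\rho)\le\varepsilon+\varepsilon_q$. Also $N^\circ\ge N_1$, because $(D+s)/N^\circ\le\Phi\le\varepsilon$. Monotonicity of the costs gives
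$$\tilde G_{N_1}(\hat\rho)\le\varepsilon+\varepsilon_q,\qquad G_{N_1}(\rho^\circ)\le\Phi.\tag{16}$$

[2] The number $N_1$ is deterministic. Apply Lemma 1 with $a=r+s$ to each of the at most $e^r$ sets $E=\{\rho\ne\rho^\circ\}$. Except with probability at most $e^{-s}$, all of them satisfy
$$\sum_kc_k(N_1)P_k(E\cap\{\rho^\circ=k\})\le2\sum_kc_k(N_1)\tilde P_k(E\cap\{\rho^\circ=k\})+4\Xi .$$
For $E=\{\hat\rho\ne\rho^\circ\}$ we have
$$E\cap\{\rho^\circ=k\}\ \subseteq\ \{\hat\rho\ne k\}\ \subseteq\ \{\rho^\circ\ne k\}\cup\big(E\cap\{\rho^\circ=k\}\big).$$
Combining these inclusions with (16),
$$G_{N_1}(\hat\rho)\le G_{N_1}(\rho^\circ)+2\tilde G_{N_1}(\hat\rho)+4\Xi\le\Phi+2\varepsilon+2\varepsilon_q+4\Xi\le4\varepsilon.\qquad∎$$

### A.2.4 PROOF OF THEOREM 1

Condition on the first half of the data, which fixes $\hat\rho$ and $\hat q$. Apply Proposition 1 with $\rho=\hat\rho$, $u=\hat q$ and $N=N_1$. On the event used to prove Proposition 3 we have $\|\hat q-q\|_1\le\varepsilon_q$ and $(D+s)/N_1+G_{N_1}(\hat\rho)\le5\varepsilon$. Since $\Xi_s\le\Xi_{r+s}$, this proves (9). The total failure probability is at most $\delta+5e^{-s}=2\delta$.

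For (10), take $r=J$, and take $\varepsilon_q=18\Psi_{J+K+s}(q)/\kappa$ from Proposition 2. Then use $\Xi_{J+s}\le2\Psi_{J+K+s}(q)$ and $\kappa\le1$. ∎

### A.2.5 PROOF OF COROLLARY 1

We may take $r=K+\log|\mathcal T|$, so it remains to bound $\Phi_{D+s}(\mathcal R)$. Let $g\in\mathcal T$ have error $\eta=\sum_{k\ge1}q_kP_k(g\ne k)$. Let $\rho$ be the rule given by $g$ and $A=\{k\in[K]:mq_k>n_k\}$. Put
$$V=\frac{d(q\|t_m)}{n+m}=\sum_{k=1}^K\frac{q_k^2}{n_k+mq_k},\qquad\theta=\min\{1,Nd_\infty/n\}.$$

If $A$ is empty, then $\rho\equiv0$ and $G_N(\rho)\le N\sum_{k\ge1}q_k^2/n_k\le2NV$.

Otherwise $1/m<d_\infty/n$, so $c_k(N)\le\theta q_k$ for all $k\ge0$. Moreover, $P_0(\rho\ne0)\le\sum_{k\in A}q_k+\eta$, and $P_k(\rho\ne k)=P_k(g\ne k)$ for $k\in A$. Hence
$$G_N(\rho)\le\sum_{k\in[K]\setminus A}\frac{Nq_k^2}{n_k}+\sum_{k\in A}\frac{Nq_k}m+2\theta\eta\le2NV+2\theta\eta .$$

Minimize over $N$, first using $\theta\le1$ and then using $\theta\le Nd_\infty/n$. With $D'=D+s$, this gives
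$$\Phi_{D'}(\mathcal R)\le3\sqrt{D'V}+3\min\{\eta,\sqrt{D'd_\infty\eta/n}\}.\qquad∎$$

## A.3 PROOFS OF THE LOWER BOUNDS

### A.3.1 PROOF OF THEOREM 2

If $\Gamma\equiv0$, then $\Phi_D(q,M)=0$ and there is nothing to prove. Otherwise $N\Gamma(N)$ increases continuously from $0$ to $\infty$. Fix $N$ with $N\Gamma(N)=D$ and write $\Gamma=\Gamma(N)$. Then $\Phi_D(q,M)\le2\Gamma$.

[1] *Pairing.* In each cell $j$, sort the indices $0,\dots,K$ by decreasing value of $c_k(N)M_{jk}$. Pair the first with the second, the third with the fourth, and so on. For a pair $e$, let $b_e$ be the smaller of its two values, and discard the pair if $b_e=0$. In a decreasing nonnegative list, the entries in even positions carry at least half of the sum of all entries after the first. Hence the sum $B=\sum_eb_e$, over the pairs of all cells, satisfies
$$\Gamma/2\le B\le\Gamma .$$
By (3), each member $k$ of a pair $e$ in cell $j$ satisfies
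$$b_e\le q_kM_{jk},\qquad n_kb_e\le Nq_k^2M_{jk}.\tag{17}$$

[2] *Base distributions.* A site is a set of $2D$ points $(i,\omega)\in[D]\times\{\pm1\}$. Cell $j$ consists of one common site, together with a separate site for each of its pairs that does not contain $0$. A pair containing $0$ is assigned to the common site. This defines $\mathcal X$ and $g$.

If class $k\ge1$ belongs to a pair of cell $j$ that has a separate site, $P_k$ puts mass $M_{jk}/2$ there and $M_{jk}/2$ on the common site. Otherwise it puts all of $M_{jk}$ on the common site. Mass is uniform within each site.

Every class has at least half of its cell mass on the common site, so the same is true of $P_0$. Thus, for each member $k\ge0$ of a pair, $q_kP_k$ gives mass at least $q_kM_{jk}/(4D)$ to every point of that pair's site.

[3] *Perturbation.* Fix $\tau\in\{\pm1\}^D$. Write each pair as $e=\{k,k'\}$ with $k\ge1$. At the point $(i,\omega)$ of its site, add $\omega\tau_ib_e/(16D)$ to $q_kP_k$.

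- If $k'\ge1$, subtract the same amount from $q_{k'}P_{k'}$. Then $P_0$ is unchanged on this site.
- If $k'=0$, change no other class. Then $P_0$ changes by the same amount as $q_kP_k$.

In both cases only the two members of the pair change on its site. By (17), each perturbed point retains $P_l$-mass at least $3M_{jl}/(16D)$, for $l\in e$. The perturbations sum to zero on each site. So all the problems are valid and have prior $q$ and table $M$.

[4] *Information.* Flip $\tau_i$. For each pair $e$ in cell $j$ and each $l\in e$, two masses of $P_l$ change by $b_e/(8Dq_l)$. Their contribution to $n_l$ times the $\chi^2$ divergence is at most
$$2n_l\Big(\frac{b_e}{8Dq_l}\Big)^2\frac{16D}{3M_{jl}}=\frac{n_lb_e^2}{6Dq_l^2M_{jl}}\le\frac{Nb_e}{6D},$$
where the last step uses (17). Summing over pairs and their members, the KL divergence of the full data is at most $NB/(3D)\le1/3$.

[5] *Hypotheses.* For $\sigma\in\{\pm1\}^D$, define $h_\sigma$ on the site of $e=\{k,k'\}$ as follows. At $(i,\sigma_i)$ it predicts $k$. At $(i,-\sigma_i)$ it predicts $k'$ if $k'\ge1$, and a fixed class other than $k$ if $k'=0$. On sites with no pair it predicts $1$.

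The base masses do not depend on $\omega$. So the accuracy of $h_\sigma$ equals a constant plus
$$\sum_e\frac{\nu_eb_e}{16D}\sum_{i=1}^D\sigma_i\tau_i,$$
where $\nu_e\in\{1,2\}$ is the number of nonzero indices in $e$. Lemma 2 therefore applies with $I=D$ and
$$\gamma=\frac18\sum_e\nu_eb_e\ge\frac B8\ge\frac\Gamma{16}\ge\frac{\Phi_D(q,M)}{32}.\qquad∎$$

### A.3.2 PROOF OF PROPOSITION 4

We use the zero-one loss throughout.

**(a)** Relabel the classes so that class $1$ has the fewest source points. Let $\theta=1$ if $n_1\le m$, and $\theta=0$ otherwise. In both constructions $\mathcal X$ has $K$ points, each of which is a cell.

[1] *The case $K\ge3$.* Let $\mathcal X=[K]$, $I=\lfloor(K-1)/2\rfloor\ge K/4$, $\alpha=2\kappa_0$ and
$$\epsilon=\min\{1/4,\ \alpha^{-1}\sqrt{I/(32n_{\min})}\}.$$
For $i\in[I]$, classes $2i$ and $2i+1$ have priors $(1+\epsilon\tau_i)/(4I)$ and $(1-\epsilon\tau_i)/(4I)$. Each puts mass $(1+\alpha)/2$ on its own point and $(1-\alpha)/2$ on its partner's point.

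Class $1$ has prior $1/2$. It puts mass $1/2$ on point $1$, mass $(1-2\theta\alpha\epsilon\tau_i)/(4I)$ on point $2i$, and mass $(1+2\theta\alpha\epsilon\tau_i)/(4I)$ on point $2i+1$. If $K$ is even, class $K$ has prior $0$ and is concentrated on its own point.

The masses of $P_0$ at $2i$ and $2i+1$ are $(3\pm2(1-\theta)\alpha\epsilon\tau_i)/(8I)$. So only one sample depends on $\tau$, and it has size $n_{\min}$. Flipping $\tau_i$ changes two of its masses by at most $\alpha\epsilon/I$, and these masses are at least $1/(8I)$. The KL divergence is at most $16n_{\min}\alpha^2\epsilon^2/I\le1/2$.

To check the conditioning, let $z=(z_1,z')$ have zero sum. The block of classes $2i,2i+1$ maps $(x,y)$ to a vector of $\ell_1$ norm $\max\{|x+y|,\alpha|x-y|\}\ge\alpha(|x|+|y|)$. Since $|z_1|\le\|z'\|_1$,
$$\|Mz\|_1\ge\frac{|z_1|}2+\Big(\alpha\|z'\|_1-\frac{|z_1|}2\Big)\ge\kappa_0\|z\|_1 .$$

Let $h_\sigma$ label both points $2i,2i+1$ by $2i$ if $\sigma_i=1$ and by $2i+1$ otherwise. Let it label all other points by $1$. A wrong coordinate costs $\epsilon/(2I)$, so Lemma 2 applies with $\gamma=\epsilon/2$.

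[2] *The case $K=2$.* Let $\mathcal X=\{\pm1\}$, $\tau\in\{\pm1\}$ and $\epsilon=\min\{1/4,\ 1/(12\kappa_0\sqrt{n_{\min}})\}$. Take $q_1=(1+\epsilon\tau)/2$. Let $P_2$ have mean $0$ and $P_1$ have mean $3\kappa_0/(1+\theta\epsilon\tau)$. The conditioning is half the mean of $P_1$, which is at least $\kappa_0$.

Again only one sample, of size $n_{\min}$, depends on $\tau$. Its mean is at most $1/2$ and changes by at most $7\kappa_0\epsilon$. The KL divergence is thus at most $66n_{\min}\kappa_0^2\epsilon^2\le1/2$. Apply Lemma 2 to the two constant classifiers, with $I=1$ and $\gamma=\epsilon$.

**(b)** We adapt the classical construction for realizable learning. Let $\mathcal X=\{o_1,o_2\}\cup([r]\times\{\pm1\})$ and
$$\epsilon=\min\{1,\ r/(4n_1)\}=\min\{1,\ rd_\infty/(2n)\}.$$
Let $P_1$ put mass $\epsilon/r$ on each point $(i,\tau_i)$ and the rest on $o_1$. Let $P_2$ put mass $\epsilon/r$ on each point $(i,-\tau_i)$ and the rest on $o_2$. Any other classes have fixed distributions. Let $h_\sigma$ predict $1$ at $o_1$ and at the points $(i,\sigma_i)$, and $2$ elsewhere.

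The rule $h_\tau$ makes no error on classes $1$ and $2$. So $G_N(h_\tau)=c_0(N)\le N/m$, which gives $\Phi_D(\mathcal R)\le2\sqrt{D/m}$.

The law $P_0$ does not depend on $\tau$. Flipping $\tau_i$ changes the law of the data by at most $2n_1\epsilon/r\le1/2$ in total variation. A wrong coordinate costs $\epsilon/r$. Lemma 2 applies with $I=r$ and $\gamma=\epsilon$. ∎
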